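# Brackets and two-sided exponential inequalities for suprema of counting processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reynaud-Bouret (2006) bounded suprema of integrals with respect to a compensated counting process, using a variance term in which the supremum lies inside the integral. She suggested that taking it outside, as in Talagrand's inequality, requires independence. We show that, up to constant factors, stability of the truncated brackets of pairs of integrals is enough. We consider any non-explosive marked counting process and countably many uniformly bounded predictable integrands, one of them zero, centered at the atoms of the compensator if there are any. We prove upper and lower exponential inequalities with the supremum outside the integral. They locate the supremum within universal factors of a single majorizing measure functional, up to an explicit term which compares the brackets with reference distances. Hence two independent models with equivalent brackets have equivalent suprema, up to Bernstein-type deviations, even when both families of brackets are random. We deduce Talagrand's inequality, with a constant factor in front of the mean, on any event of probability at least 1/2 where the brackets are equivalent to deterministic ones. If only the predictable brackets are stable, we obtain instead a decomposition of Bednorz–Latała type for finite families.

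*MSC:* 60E15; 60G55; 60G44

*Keywords:* Exponential inequalities; Counting process; Majorizing measures; Weak variance

## 1. Introduction

To estimate an intensity by penalized model selection, one has to control variables of the form

$$Z=\sup_{a\in\mathcal A}\int H_a\,(\mathrm dN-\mathrm d\Lambda),$$

where $N$ is a counting process, $\Lambda$ is its compensator and the $H_a$ are predictable and bounded by $b$. For a Poisson process and deterministic integrands, $Z$ is well understood. Its deviations are governed by the *weak variance* $v=\sup_a\int H_a^2\,\mathrm d\Lambda$ (Talagrand, 1996; Reynaud-Bouret, 2003). Its mean is described by the decomposition theorem of Bednorz and Martynek (2022).

For general counting processes, Reynaud-Bouret (2006) proved that $Z$ concentrates around its own compensator, and she pointed out two difficulties. The variance term becomes $\int\sup_aH_a^2\,\mathrm d\Lambda$, and the size of the compensator of $Z$ is unknown.

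We treat both questions through the random distances

$$W_k(a,a')=\int\psi\big(2^k(H_a-H_{a'})\big)\,(\mathrm dN+\mathrm d\Lambda),\qquad \psi(x)=\frac{x^2}{1+x^2},\quad k\in\mathbb Z,$$

which we call the *brackets*. They involve two indices at a time, and only integrals over the whole period of observation. Nevertheless they determine the order of the supremum, in the following sense. Take two independent models satisfying Assumption 1 below, with arbitrary laws. On the event where their weak variances are at most $v$ and their brackets agree within a factor $K$, their suprema satisfy

$$Z\le LK^3\big(Z'+\sqrt{vu}+bu\big),$$

except with probability $2e^{-u}$. Here $L$ is universal. The main step is a lower bound of majorizing measure type which needs no independence, no symmetry and no smallness of the jumps.

Section 2 proves this lower bound. Section 3 contains the exponential inequalities, two counterexamples and a comparison with earlier work. Section 4 is devoted to statistics.

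## 2. Lower bound for the supremum

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions and let $T$ be finite. Let $N$ be an adapted random measure which puts unit mass at points $(T_i,\xi_i)$ of $(0,T]\times\mathbb X$, where the $T_i$ are distinct and $\mathbb X$ is Polish. Let $\Lambda$ be its compensator and $M=N-\Lambda$. Integrals against these measures are over $(0,T]\times\mathbb X$, and $N_T,\Lambda_T$ denote the total masses. For a bounded predictable $g$, put $\hat g_t=\int g(t,x)\Lambda(\{t\},\mathrm dx)$. Let $\{H_a,a\in\mathcal A\}$ be a countable family of predictable functions. The following is assumed throughout.

**Assumption 1.** $N_T$ and $\Lambda_T$ are almost surely finite. For all $a$, $|H_a|\le b$ and $\hat H_a=0$. There is an index $o$ such that $H_o=0$.

The condition $\hat H_a=0$ is void when the compensator is continuous. Discrete-time martingales with bounded increments are also covered: take $T_i=i$ and use the vector of increments as the mark.

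A *penalty* is a deterministic function $\pi\ge0$ on $\mathcal A$ with $\pi(o)=0$. For $v>0$ we set

$$Z(\pi)=\sup_a\Big[\int H_a\,\mathrm dM-\pi(a)\Big],\qquad Z=Z(0),\qquad \Omega_v=\Big\{\sup_a\int H_a^2\,\mathrm d\Lambda\le v\Big\}.$$

The letter $L$ denotes a universal constant, which may change from one statement to another.

We use three standard facts (for the first two, see Jacod and Shiryaev, 2003, Chapter II). For bounded predictable $g,g'$ and $\phi(x)=e^x-1-x$,

$$\Big\langle\int g\,\mathrm dM,\int g'\,\mathrm dM\Big\rangle_T=\int gg'\,\mathrm d\Lambda-\sum_t\hat g_t\hat g'_t,\tag{1}$$

$$\mathbb E\exp\Big(\int g\,\mathrm dM-\int\phi(g)\,\mathrm d\Lambda\Big)\le1.\tag{2}$$

Atoms do no harm in (2). The exponential is a positive local martingale multiplied by $\prod_t(1+c_t)e^{-c_t}\le1$, where $c=\widehat{e^g-1}$. The third fact is the entropy inequality for probability measures,

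$$\int g\,\mathrm d\nu\le \mathrm{KL}(\nu,\nu')+\log\int e^g\,\mathrm d\nu'.\tag{3}$$

A *profile* is a sequence $\delta=(\delta_k)_{k\in\mathbb Z}$ of squared Hilbertian pseudo-distances on $\mathcal A$. Inequalities between profiles are meant for all $k,a,a'$. We have

$$\psi(x-y)=\frac14\int|e^{itx}-e^{ity}|^2e^{-|t|}\,\mathrm dt.$$

Hence $\sqrt\psi$ is subadditive, and every realization of $W$ is a profile. The same holds for the parts $V$ and $\widehat V$ of $W=V+\widehat V$ which come from $\Lambda$ and from $N$ respectively. We call $V$ the *predictable brackets*. Truncated distances of this kind go back to Talagrand (1993).

For a finitely supported probability $\mu$ on $\mathcal A$, let

$$\Phi_k(a,\mu)=-\log\sum_{a'}\mu(a')e^{-\delta_k(a,a')}.$$

We measure the size of a profile, and its excess over another profile, by

$$\gamma(\delta,\pi)=\sup_\mu\sum_a\mu(a)\Big[\sum_{k\in\mathbb Z}2^{-k}\Phi_k(a,\mu)-\pi(a)\Big],\qquad D(\delta,\delta')=\sum_{k\in\mathbb Z}2^{-k}\sup_{a,a'}(\delta_k-\delta'_k)_+(a,a').$$

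We write $\gamma(\delta)=\gamma(\delta,0)$. This is a version of Fernique's majorizing measure functional. The definitions and Jensen's inequality give, for $K\ge1$,

$$\gamma(\delta,\pi)\le\gamma(\delta',\pi)+D(\delta,\delta'),\qquad \gamma(K\delta,K\pi)\le K\gamma(\delta,\pi).\tag{4}$$

By summing two geometric series, we also have

$$\sum_{k\in\mathbb Z}\min(2^kx,2^{-k}y)\le4\sqrt{xy}\quad(x,y\ge0),\qquad\text{hence}\qquad\sum_{k\in\mathbb Z}2^{-k}\psi(2^kx)\le4|x|.\tag{5}$$

Now fix a deterministic profile $\delta$, a finite set $B\subset\mathcal A$ and a finite set of scales $\mathcal S\subset\mathbb Z$. Until the end of this section, sums over $k$ run over $\mathcal S$. Choose Euclidean vectors $x_k(a)$, $a\in B$, with $\|x_k(a)-x_k(a')\|^2=\delta_k(a,a')/2$. Let $f_{k,a}$ be the Gaussian density with mean $x_k(a)$ and identity covariance. For a probability $p$ on $B$, put

$$f_{k,p}=\sum_ap(a)f_{k,a},\qquad I_k(p)=\sum_ap(a)\mathrm{KL}(f_{k,a},f_{k,p}),\qquad\Psi(p)=\sum_k2^{-k}I_k(p).$$

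Thus $I_k(p)$ is the mutual information between an index $\alpha$ of law $p$ and an observation $Y_k$ of conditional density $f_{k,\alpha}$. It satisfies

$$\frac1{16}\sum_ap(a)\Phi_k(a,p)\le I_k(p)\le\frac18\sum_{a,a'}p(a)p(a')\delta_k(a,a').\tag{6}$$

For the upper bound, replace $f_{k,p}$ by the Gaussian density with mean $\sum_ap(a)x_k(a)$. This can only increase the sum defining $I_k(p)$. The lower bound is that of Haussler and Opper (1997). Apply (3) to the law of $\alpha$ given $Y_k$, with $g(a)=\frac12\log f_{k,a}(Y_k)$, to get

$$I_k(p)\ge-\mathbb E\log\sum_{a'}p(a')\sqrt{f_{k,a'}(Y_k)/f_{k,\alpha}(Y_k)}.$$

Since $\int\sqrt{f_{k,a}f_{k,a'}}=e^{-\delta_k(a,a')/16}$, two applications of Jensen's inequality finish the proof of (6).

We shall let $p$ evolve as a martingale which moves its mass toward the indices with large integrals, while losing little of $\Psi$. The use of a measure-valued martingale is borrowed from stochastic localization (Eldan, 2013). The first lemma chooses the direction of motion. We write $\langle g,g'\rangle_p=\sum_ap(a)g(a)g'(a)$.

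**Lemma 1.** *Let $\eta>0$. To every positive probability $p$ on $B$ and every $H\in\mathbb R^B$ one can associate $z\in[-\frac14,\frac14]^B$, in a locally Lipschitz way, so that $\langle z,1\rangle_p=0$ and the functions*

$$h_k(y)=2^{-k}\,\frac{\sum_ap(a)z(a)f_{k,a}(y)}{f_{k,p}(y)},\qquad e(a)=H(a)-\langle H,1\rangle_p-\sum_k\int h_kf_{k,a}\,\mathrm dy$$

*satisfy*

$$\frac18\langle|e|,1\rangle_p+\sum_k2^k\int h_k^2f_{k,p}\,\mathrm dy\le\langle z,H\rangle_p+\eta.\tag{7}$$

**Proof.** For $w\in[-\frac18,\frac18]^B$, let $z=w-\langle w,1\rangle_p$ and define $h_k$ and $e$ as above. Choose the $w$ which maximizes

$$\langle z,H\rangle_p-\frac12\sum_k2^k\int h_k^2f_{k,p}\,\mathrm dy-\frac\eta2\langle w,w\rangle_p .$$

This quadratic function of $w$ is strongly concave, locally uniformly in $p$. Its coefficients are smooth in $(p,H)$, because $f_{k,a}/f_{k,p}\le1/p(a)$. The maximizer over the fixed cube is therefore unique and locally Lipschitz.

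Since $\int h_kf_{k,p}\,\mathrm dy=0$, the gradient for $\langle\cdot,\cdot\rangle_p$ is $e-\eta w$. Optimality on the cube gives

$$\langle w,e-\eta w\rangle_p=\tfrac18\langle|e-\eta w|,1\rangle_p,$$

so that $\langle w,e\rangle_p\ge\frac18\langle|e|,1\rangle_p-\eta$. Finally, the definition of $e$ gives $\langle w,e\rangle_p=\langle z,H\rangle_p-\sum_k2^k\int h_k^2f_{k,p}\,\mathrm dy$. □

The second lemma is deterministic. It shows that a decomposition of this form bounds $\Psi$, provided the brackets are not much smaller than $\delta$.

**Lemma 2.** *Let $m$ be a finite measure and $q$ a positive probability on $B$. Suppose that bounded functions on the space of $m$ satisfy*

$$H_a=c+e_a+S_a,\qquad S_a=\sum_k\int h_k(y)f_{k,a}(y)\,\mathrm dy,$$

*where the functions $h_k(y)$ are uniformly bounded and jointly measurable. Put*

$$\mathsf e=\sum_aq(a)\|e_a\|_{L^1(m)},\qquad \mathsf h=\sum_k2^k\int\|h_k(y)\|^2_{L^2(m)}f_{k,q}(y)\,\mathrm dy,$$

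$$D_k=\max_{a,a'\in B}\Big(\delta_k(a,a')-2\int\psi\big(2^k(H_a-H_{a'})\big)\,\mathrm dm\Big)_+ .$$

*Then $\Psi(q)\le200\,\mathsf h+12\,\mathsf e+\frac14\sum_k2^{-k}D_k$.*

**Proof.** Norms and scalar products are those of $L^2(m)$. Let $\alpha$ have law $q$, and let $G$ be an independent standard Gaussian vector in the span of the $S_a$. For $r\ge0$, set

$$U_r=rS_\alpha+G,\qquad \mathrm{mse}(r)=\mathbb E\big\|S_\alpha-\mathbb E[S_\alpha\mid U_r]\big\|^2 .$$

The function mse is nonincreasing. By the formula of Guo et al. (2005), the mutual information $I(\alpha;U_r)$ equals $\int_0^rs\,\mathrm{mse}(s)\,\mathrm ds$.

We first bound $\int_0^\infty\mathrm{mse}$ by the area argument of Zadik (2026), to which we add offsets. Let $\lambda_k=20\cdot2^k$ and

$$\kappa_a=\sum_k\Big[\frac{\mathrm{KL}(f_{k,a},f_{k,q})}{\lambda_k}+\frac{\lambda_k}2\int\|h_k\|^2f_{k,a}\,\mathrm dy\Big].$$

By (3),

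$$\max_a\big[\langle G,S_a\rangle-\kappa_a\big]\le\sum_k\frac1{\lambda_k}\log\int e^{\lambda_k\langle G,h_k\rangle-\lambda_k^2\|h_k\|^2/2}f_{k,q}\,\mathrm dy,$$

and the right-hand side has nonpositive expectation. Consider the piecewise affine function

$$F(r)=\max_a\Big[\langle G,S_a\rangle-\kappa_a-\frac r2\|S_a-S_\alpha\|^2\Big]\ \ge\ \langle G,S_\alpha\rangle-\kappa_\alpha .$$

Expanding the square shows that the first maximizer $\hat a$ is a function of $U_r$. Moreover $F'(r)=-\frac12\|S_{\hat a}-S_\alpha\|^2$ for almost every $r$. Since $\mathbb EF(0)\le0$,

$$\int_0^\infty\mathrm{mse}(r)\,\mathrm dr\le2\,\mathbb E[F(0)-F(\infty)]\le2\,\mathbb E\kappa_\alpha=\frac{\Psi(q)}{10}+20\,\mathsf h.\tag{8}$$

Now fix $k$. Let $Y_k$ have density $f_{k,\alpha}$ given $(\alpha,G)$, and let $\alpha'$ be a conditionally independent copy of $\alpha$ given $U_{2^k}$. The chain rule and (6) give

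$$I_k(q)\le I(\alpha;U_{2^k})+I(\alpha;Y_k\mid U_{2^k})\le\int_0^{2^k}s\,\mathrm{mse}(s)\,\mathrm ds+\frac18\mathbb E\,\delta_k(\alpha,\alpha').$$

By subadditivity of $\sqrt\psi$,

$$\psi\big(2^k(H_\alpha-H_{\alpha'})\big)\le3\big[4^k(S_\alpha-S_{\alpha'})^2+\psi(2^ke_\alpha)+\psi(2^ke_{\alpha'})\big].$$

As $\mathbb E\|S_\alpha-S_{\alpha'}\|^2=2\,\mathrm{mse}(2^k)$, we obtain

$$I_k(q)\le\int_0^{2^k}s\,\mathrm{mse}(s)\,\mathrm ds+\frac32\,4^k\,\mathrm{mse}(2^k)+\frac32\,\mathbb E\int\psi(2^ke_\alpha)\,\mathrm dm+\frac{D_k}8 .$$

Multiply by $2^{-k}$ and sum over $k$. We have $\sum_{k:2^k\ge s}2^{-k}s\le2$ and, by monotonicity, $\sum_k2^k\mathrm{mse}(2^k)\le2\int_0^\infty\mathrm{mse}$. Together with (5), this yields

$$\Psi(q)\le5\int_0^\infty\mathrm{mse}+6\,\mathsf e+\frac18\sum_k2^{-k}D_k .$$

Since $\Psi(q)$ is finite, inserting (8) proves the lemma. □

We can now bound the supremum from below, conditionally on an arbitrary event.

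**Proposition 1.** *Let $\delta$ be a deterministic profile and $\pi$ a penalty. If $E\subset\Omega_v$ has probability $e^{-u}$, with $0\le u<\infty$, then*

$$\gamma(\delta,L\pi)\le L\Big(\mathbb E\big[Z(\pi)+D(\delta,W)\mid E\big]+\sqrt{vu}+bu\Big).$$

**Proof.** By monotone convergence we may assume that $N_T+\Lambda_T\le n$ on $E$, for some $n$. Fix a probability $\mu$ with finite support $B$, a finite set $\mathcal S$, and $\eta>0$.

*Step 1: conditioning.* As in the method of Marton (1996), we work under $\tilde{\mathbb P}=\mathbb P(\cdot\mid E)$. By Girsanov's theorem (Jacod and Shiryaev, 2003, Theorem III.3.17), the compensator of $N$ becomes $\tilde\Lambda=\rho\Lambda$ for a predictable $\rho\ge0$. Note that $\tilde{\mathbb E}\tilde\Lambda_T=\tilde{\mathbb E}N_T\le n$. Put

$$\tilde M=N-\tilde\Lambda,\qquad \ell(x)=x\log x-x+1,\qquad\mathcal L=\int\ell(\rho)\,\mathrm d\Lambda .$$

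For bounded predictable $g$, (2) and Jensen's inequality give $\tilde{\mathbb E}\int(g\rho-e^g+1)\,\mathrm d\Lambda\le u$. Take for $g$ the truncation of $\log\rho$ to $[-j,j]$. The integrand is then nonnegative and increases to $\ell(\rho)$ with $j$. Hence $\tilde{\mathbb E}\mathcal L\le u$.

We use Young's inequality $x(\rho-1)\le\phi(x)+\ell(\rho)$ twice. First take $x=\pm\theta H_a$ with $0<\theta\le1/b$, so that $\phi(x)\le x^2$. This bounds

$$R=\max_{a\in B}\int|H_a|\,|\rho-1|\,\mathrm d\Lambda$$

by $\theta v+\mathcal L/\theta$. Taking expectations and optimizing in $\theta$,

$$\tilde{\mathbb E}R\le2\sqrt{vu}+bu.\tag{9}$$

Next take $x=-g$ with $0\le g\le1$. Then $\phi(x)\le g/2$, so $g\le2g\rho+2\ell(\rho)$. We also have $V_k\le4^{k+1}v$. Therefore, with $m=N+\tilde\Lambda$,

$$W_k(a,a')\le2\int\psi\big(2^k(H_a-H_{a'})\big)\,\mathrm dm+\min(2\mathcal L,4^{k+1}v).$$

By (5), the numbers $D_k$ which Lemma 2 associates with this $m$ satisfy

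$$\tilde{\mathbb E}\sum_k2^{-k}D_k\le\tilde{\mathbb E}D(\delta,W)+12\sqrt{vu}.\tag{10}$$

*Step 2: a measure-valued martingale.* At the point $(t,x)$, let $z_a,e_a,h_k$ be given by Lemma 1 applied to $p_{t-}$ and $(H_a(t,x))_{a\in B}$, where

$$p_t(a)=\mu(a)+\int_{(0,t]\times\mathbb X}p_{s-}(a)\,z_a\,\mathrm d\tilde M .$$

This is a pathwise equation, driven by a finite measure, with locally Lipschitz coefficients. Picard iteration gives a unique adapted solution as long as it stays in a compact set of positive probabilities.

The total mass is preserved because $\langle z,1\rangle_{p_-}=0$. Since $|z_a|\le\frac14$ and $\tilde\Lambda(\{t\}\times\mathbb X)\le1$, we have $\frac12p_{t-}\le p_t\le\frac32p_{t-}$. The formula for stochastic exponentials then gives $p_t(a)\ge\mu(a)e^{-(N_T+\tilde\Lambda_T)/2}$. So the solution exists on $[0,T]$, and it is a bounded $\tilde{\mathbb P}$-martingale. Put

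$$J=\tilde{\mathbb E}\int\langle z,H\rangle_{p_-}\,\mathrm d\tilde\Lambda+\eta n .$$

The expected $\tilde\Lambda$-integral of the left-hand side of (7) is at most $J$.

*Step 3: the information which is lost.* For every $p$,

$$I_k(p)=\sum_ap(a)\mathrm{KL}(f_{k,a},f_{k,\mu})-\mathrm{KL}(f_{k,p},f_{k,\mu}).$$

Hence $I_k(\mu)-\tilde{\mathbb E}I_k(p_T)=\tilde{\mathbb E}\,\mathrm{KL}(f_{k,p_T},f_{k,\mu})$.

For fixed $y$, the martingale $F_t=f_{k,p_t}(y)$ is bounded away from $0$ and $\infty$, and it satisfies $\mathrm dF=F_-2^kh_k(y)\,\mathrm d\tilde M$. Itô's formula, the bound $\ell(x)\le(x-1)^2$ and (1) give

$$\tilde{\mathbb E}\Big[F_T\log\frac{F_T}{F_0}\Big]=\tilde{\mathbb E}\sum_tF_{t-}\,\ell\Big(\frac{F_t}{F_{t-}}\Big)\le\tilde{\mathbb E}\int4^kh_k(y)^2F_-\,\mathrm d\tilde\Lambda .$$

Integrating in $y$ and summing with the weights $2^{-k}$, we get

$$\Psi(\mu)\le\tilde{\mathbb E}\Psi(p_T)+J.\tag{11}$$

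*Step 4: the information which is left.* Let $F_t$ be either $p_t(a)$ or $f_{k,p_t}(y)$, and let $g\ge0$ be predictable. By optional and predictable projection, and since $F\le\frac32F_-$,

$$\tilde{\mathbb E}\Big[F_T\int g\,\mathrm dm\Big]=\tilde{\mathbb E}\int Fg\,\mathrm dN+\tilde{\mathbb E}\int F_-g\,\mathrm d\tilde\Lambda\le\frac52\,\tilde{\mathbb E}\int F_-g\,\mathrm d\tilde\Lambda .$$

Apply Lemma 2 on each path, with $q=p_T$ and $c=\langle H,1\rangle_{p_-}$. The last display and (7) show that $\tilde{\mathbb E}[\mathsf h+\mathsf e/8]\le\frac52J$. With (10) and (11), it follows that

$$\Psi(\mu)\le501\,J+\tfrac14\tilde{\mathbb E}D(\delta,W)+3\sqrt{vu}.\tag{12}$$

*Step 5: comparison of $J$ with the supremum.* In this step, hats are taken with respect to $\tilde\Lambda$. By (1),

$$J-\eta n=\tilde{\mathbb E}\sum_ap_T(a)\int H_a\,\mathrm d\tilde M+\tilde{\mathbb E}\sum_a\sum_tp_{t-}(a)\,\hat z_{a,t}\hat H_{a,t}.$$

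We have $\int H_a\,\mathrm d\tilde M\le Z(\pi)+\pi(a)+R$ and $\tilde{\mathbb E}p_T=\mu$. By Assumption 1, $\hat H_{a,t}=\int H_a(\rho-1)\Lambda(\{t\},\mathrm dx)$, so $\sum_t|\hat H_{a,t}|\le R$. By predictable projection, the second expectation is at most

$$\frac14\tilde{\mathbb E}\sum_ap_T(a)\sum_t|\hat H_{a,t}|\le\frac14\tilde{\mathbb E}R.$$

Thus

$$J\le\tilde{\mathbb E}Z(\pi)+\sum_a\mu(a)\pi(a)+\tfrac54\tilde{\mathbb E}R+\eta n .$$

Insert this and (9) in (12), let $\eta\to0$, and bound $\Psi(\mu)$ from below by (6). It remains to let $\mathcal S$ increase to $\mathbb Z$ and to take the supremum over $\mu$. □

## 3. Exponential inequalities for the supremum

The matching upper bound combines two known devices. One is adaptive truncation (Ossiander, 1987; Talagrand, 2021, Chapter 9). The other is chaining through the entropy inequality (Audibert and Bousquet, 2007).

**Proposition 2.** *Let $\mathcal A$ be finite, $\delta$ a deterministic profile, $\pi$ a penalty and $u,v>0$. Put $\gamma_a=\gamma(\delta,\pi)+\pi(a)$. There are bounded predictable functions with $H_a=H_a^{(1)}+H_a^{(2)}$ such that, for all $a$,*

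$$\int|H^{(2)}_a|\,\mathrm d\Lambda\le16\big(\gamma_a+D(V,\delta)\big),\qquad\int|H^{(2)}_a|\,(\mathrm dN+\mathrm d\Lambda)\le16\big(\gamma_a+D(W,\delta)\big).$$

*Moreover, outside an event of probability at most $e^{-u}$, one has on $\Omega_v$, for all $a$,*

$$\int H^{(1)}_a\,\mathrm dM\le54\big(\gamma_a+D(V,\delta)\big)+20\sqrt{vu}+2bu .$$

**Proof.** We may assume that $\gamma(\delta,\pi)$ is finite. For a finite set $\mathcal S$ of scales, the function

$$(q,\mu)\mapsto\sum_aq(a)\Big[\sum_{k\in\mathcal S}2^{-k}\Phi_k(a,\mu)-\pi(a)\Big]$$

is continuous, linear in $q$ and convex in $\mu$. It is at most $\gamma(\delta,\pi)$ when $q=\mu$. The minimax theorem, followed by compactness as $\mathcal S$ increases, provides $\mu$ such that $\sum_{k\in\mathbb Z}2^{-k}\Phi_k(a,\mu)\le\gamma_a$ for all $a$.

Let $\tau=\max(b,\sqrt{v/u})$ and choose $k_0$ with $\tau\le2^{-k_0}<2\tau$. Below, sums run over $k>k_0$. Given $a$, put $a_{k_0}=o$ and draw independent indices $a_k$, $k>k_0$, with laws proportional to $e^{-\delta_k(a,\cdot)}\mu$. Write $\mathbf E_a$ for the expectation over these indices, and $\mathrm{KL}_k$ for the divergence of the law of $a_k$ from $\mu$. Then

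$$\mathrm{KL}_k+\mathbf E_a\delta_k(a,a_k)=\Phi_k(a,\mu).\tag{13}$$

Define

$$g_k=(H_{a_k}-H_{a_{k-1}})\,\mathbf 1\big\{|H_{a_j}-H_{a_{j-1}}|\le3\cdot2^{-j}\text{ for all }k_0<j\le k\big\},\qquad H^{(1)}_a=\sum_k\mathbf E_ag_k .$$

The series converges uniformly. The function $g_k$ depends on $(a_j)_{j\le k}$ but not on $a$.

Put $s_k=2^k(H_a-H_{a_k})$, so that $|s_{k_0}|\le1$. At a point where all $|s_k|\le1$, we have $\sum_kg_k=H_a$. At any other point, let $j$ be the first index with $|s_j|>1$. No truncation occurs before $j$, so

$$\Big|H_a-\sum_kg_k\Big|\le2^{-j+1}+\sum_{k\ge j}3\cdot2^{-k}=8\cdot2^{-j}\le16\cdot2^{-j}\psi(s_j).$$

Hence $|H_a^{(2)}|\le16\sum_k2^{-k}\mathbf E_a\psi(s_k)$. Integrating and using (13) gives the first two bounds.

Next, $|2^kg_k|\le\min(3,|2s_{k-1}-s_k|)$ and $\phi(x)\le2x^2$ on $[-3,3]$. Distinguishing whether or not $\max(|s_k|,|s_{k-1}|)\le1$, we find

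$$\phi(2^kg_k)\le36\big(\psi(s_k)+\psi(s_{k-1})\big).$$

Let $\mathcal E_k$ be the average of $\exp\big(2^k\int g_k\,\mathrm dM-\int\phi(2^kg_k)\,\mathrm d\Lambda\big)$ when $a_{k_0+1},\dots,a_k$ are independent with law $\mu$. By (3),

$$2^k\int\mathbf E_ag_k\,\mathrm dM\le\log\mathcal E_k+\sum_{k_0<j\le k}\mathrm{KL}_j+36\,\mathbf E_a\big[V_k(a,a_k)+V_{k-1}(a,a_{k-1})\big].$$

By (2) and Markov's inequality, $\sum_k2^{k_0-k}\mathcal E_k\le e^u$ with probability at least $1-e^{-u}$. In that case, concavity of the logarithm gives $\sum_k2^{-k}\log\mathcal E_k\le2^{-k_0}u$. On $\Omega_v$ we also have $V_{k_0}(a,o)\le4^{k_0}v$. Summing over $k$,

$$\int H^{(1)}_a\,\mathrm dM\le2^{-k_0}u+18\cdot2^{k_0}v+\sum_k2^{-k}\big[2\,\mathrm{KL}_k+54\,\mathbf E_aV_k(a,a_k)\big].$$

We conclude by (13) and the choice of $k_0$. □

The same functional therefore governs both tails.

**Theorem 1.** *Under Assumption 1, let $\delta$ be a deterministic profile, $\pi$ a penalty and $u,v>0$. Each of the following inequalities holds on $\Omega_v$, outside an event of probability at most $e^{-u}$:*

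(a) $\quad\gamma(\delta,L\pi)\le L\big(Z(\pi)+D(\delta,W)+\sqrt{vu}+bu\big)$;

(b) $\quad Z(70\pi)\le70\big(\gamma(\delta,\pi)+D(W,\delta)\big)+20\sqrt{vu}+2bu$.

**Proof.** Take $L$ from Proposition 1 and a real number $c<\gamma(\delta,L\pi)$. Let $E$ be the part of $\Omega_v$ where the right-hand side of (a) is at most $c$. If $\mathbb P(E)\ge e^{-u}$, Proposition 1 gives $\gamma(\delta,L\pi)\le c$, a contradiction. Letting $c$ increase proves (a).

For finite $\mathcal A$, (b) follows by adding the bounds of Proposition 2, since $V\le W$. The countable case follows by exhausting $\mathcal A$ with finite sets which contain $o$. □

The reference profile can be removed altogether. This gives our main result, in which nothing is assumed about the laws of the brackets.

**Theorem 2.** *Consider two independent models $(N,(H_a))$ and $(N',(H'_a))$, each with its own filtration and marks. Suppose that they satisfy Assumption 1 with the same $\mathcal A$, $o$ and $b$. Let $\pi$ be a penalty, $K\ge1$ and $u,v>0$. Outside an event of probability at most $2e^{-u}$, one has on $\Omega_v\cap\Omega'_v$*

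$$Z(LK^3\pi)\le LK^3\Big(Z'(\pi)+D(W,KW')+D(W',KW)+\sqrt{vu}+bu\Big).$$

*Both terms in $D$ vanish on the event $\{W'/K\le W\le KW'\}$.*

**Proof.** Let $L_0$ be the constant of Theorem 1(a). Conditionally on the first model, apply (a) to the second one with the profile $W/K$:

$$\gamma(W/K,L_0\pi)\le L_0\big(Z'(\pi)+D(W,KW')+\sqrt{vu}+bu\big).$$

Conditionally on the second model, apply (b) to the first one with the profile $KW'$:

$$Z(70K^3L_0\pi)\le70\big(\gamma(KW',K^3L_0\pi)+D(W,KW')\big)+20\sqrt{vu}+2bu.$$

These two inequalities are linked by (4), which gives

$$\gamma(KW',K^3L_0\pi)\le K^3\gamma(W/K,L_0\pi)+K\,D(W',KW).\qquad\square$$

For two copies of the same model, Theorem 2 is a concentration inequality with the weak variance. Up to a constant factor, $Z$ can fluctuate by more than $\sqrt{vu}+bu$ only through fluctuations of its brackets.

The same device estimates $\mathbb EZ$. In the framework of Reynaud-Bouret (2006), this is the mean of the compensator of the supremum.

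**Corollary 1.** *Suppose that $\mathbb P(\Omega_v)=1$. Let $W'$ be an independent copy of $W$, let $K\ge1$, and put $\Delta=\mathbb ED(W,KW')$. Then*

$$\mathbb E\gamma(W)\le LK(\mathbb EZ+\Delta),\qquad\mathbb EZ\le L\big(K\,\mathbb E\gamma(W)+\Delta+\sqrt v+b\big).$$

**Proof.** Condition on $W'$. Apply Proposition 1 with $E=\Omega$ and $\delta=W'/K$, and integrate the tail bound of Theorem 1(b) with $\delta=KW'$. Then use (4) and average over $W'$. □

When the brackets are stable, the centering can be expressed through the true mean.

**Theorem 3.** *Under Assumption 1, let $\delta$ be a deterministic profile, $K\ge1$ and $u,v>0$. Put $\bar Z=\mathbb EZ+\sqrt v+b$.*

(a) *If $E=\Omega_v\cap\{\delta\le W\le K\delta\}$ has probability at least $1/2$, then*

$$\mathbb P\Big(E\cap\big\{Z>LK\bar Z+20\sqrt{vu}+2bu\big\}\Big)\le e^{-u}.$$

(b) *Suppose that $\mathcal A$ is finite and that $E=\Omega_v\cap\{\delta\le V\le K\delta\}$ has probability at least $1/2$. Then there is a predictable decomposition $H_a=H^{(1)}_a+H^{(2)}_a$, depending on $u$, such that $\max_a\int|H^{(2)}_a|\,\mathrm d\Lambda\le LK\bar Z$ on $E$ and*

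$$\mathbb P\Big(E\cap\Big\{\max_a\int H^{(1)}_a\,\mathrm dM>LK\bar Z+20\sqrt{vu}+2bu\Big\}\Big)\le e^{-u}.$$

**Proof.** In both cases $D(\delta,W)=0$ on $E$. Since $Z\ge0$, Proposition 1 and (4) give $\gamma(K\delta)\le LK\bar Z$. Apply Theorem 1(b), respectively Proposition 2, to the profile $K\delta$. □

Two examples explain the form of these statements.

*The two models in Theorem 2 must be independent.* Run $8^n$ independent simple random walks one after another. Each has $n$ steps and is frozen when it reaches $1$, so that $Z'\le1$. Build a second family by multiplying every step by a new independent sign. The two families have the same brackets, with $b=1$ and $v=n$. For each index, with probability $4^{-n}$, the first walk goes down $n$ times while the second goes up $n$ times. Hence $Z=n$ with probability tending to one.

*In Theorem 3(a), $W$ cannot be replaced by $V$.* Let $N$ be a unit Poisson process on $[0,m]$, and let $N^a_t$ count its points in $(a-1,a]\cap(0,t]$. The number $r=\mathbb E\max_aN^a_m$ tends to infinity with $m$, and $\max_aN^a_m/r\to1$ in probability. Let $\zeta$ be an independent $\mathcal F_0$-measurable sign with $\mathbb P(\zeta=1)=1/r$. Put

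$$H_a(t)=\zeta^{N^a_{t-}}\,\mathbf 1_{(a-1,a]}(t),\qquad a=1,\dots,m.$$

Then $V$ is deterministic and $b=v=1$. When $\zeta=-1$ the signs of the jumps alternate and $Z\le2$. It follows that $\mathbb EZ\le3$. However, $\mathbb P(Z\ge r/2)\ge1/(2r)$ for large $m$. So no inequality of Talagrand's form around a multiple of $\mathbb EZ$ holds for all counting processes, and the part $H^{(2)}$ in (b) is needed.

We now compare these results with earlier ones. The inequality of Reynaud-Bouret (2006) has small constants and no remainder, but its variance term is $\int\sup_aH_a^2\,\mathrm d\Lambda$. Other upper bounds for suprema of martingales rely on bracketing (van de Geer, 1995), on deterministic bounds for each increment (Dirksen, 2015), or on sequential complexities (Rakhlin and Sridharan, 2015; Block et al., 2021). These quantities need not be of the order of the actual mean. The convex comparisons of Klein et al. (2006) and Arnaudon et al. (2008) require the local characteristics to be ordered at each time. Here only pairwise quantities, integrated up to $T$, are compared.

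Lower bounds of majorizing measure type are due to Talagrand (1987) for Gaussian processes, to Bednorz and Latała (2014) for Bernoulli processes, and to Bednorz and Martynek (2022) for infinitely divisible processes. New proofs of the Gaussian theorem were given by Liu (2025) and Zadik (2026), and of the Bernoulli theorem by Liu and Zadik (2026) and Bednorz et al. (2026). All these processes have independent noise and fixed coefficients. Pathak and Zhivotovskiy (2026) treat noise vectors whose translations have quadratic entropy cost, a condition which excludes discrete noise. That a bound for each fixed $\mu$ takes care of penalties was observed by van Handel (2025).

Proposition 1 uses none of these lower bounds. It allows the intensity and the integrands to react to the past in an arbitrary way. Theorem 3(b) is the counterpart of the Bednorz–Latała and Bednorz–Martynek decompositions for such processes.

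## 4. Statistical applications

### 4.1. Penalties

In model selection, each model $m$ comes with predictable functions $(h_\lambda)_{\lambda\in m}$ and with the statistic

$$\chi(m)=\Big[\sum_{\lambda\in m}\Big(\int h_\lambda\,\mathrm dM\Big)^2\Big]^{1/2}.$$

One looks for numbers $\pi(m)$ such that $\sup_m[\chi(m)-\pi(m)]_+$ is small. This variable is a $Z(\pi)$, indexed by $o$ and a disjoint union of countable dense subsets of unit balls.

When Assumption 1 holds, Theorem 2 transfers penalties, up to a factor, between any two observation schemes with equivalent brackets. Theorem 1(a) also gives a necessary condition. If $W\ge\delta$ with high probability, a penalty can only work when $\gamma(\delta,L\pi)$ is small.

### 4.2. An observable version

The functional $\gamma$ need not be computed. Let $(\epsilon_i)$ be independent signs and consider the multiplier statistic

$$\widehat R=\mathbb E_\epsilon\sup_a\sum_i\epsilon_iH_a(T_i,\xi_i),$$

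which does not involve the unknown intensity.

**Corollary 2.** *Let $(\delta^j)$ be countably many deterministic profiles, with weights $x_j$ such that $\sum_je^{-x_j}\le1$. Let $K\ge1$, $u,v>0$ and $u_j=u+x_j$. Outside an event of probability at most $2e^{-u}$, one has on $\Omega_v$, for every $j$ such that $\delta^j\le\widehat V$ and $W\le K\delta^j$,*

$$\frac{\widehat R}{LK}-\sqrt{vu_j}-bu_j\ \le\ Z\ \le\ LK\widehat R+20\sqrt{vu_j}+2bu_j .$$

**Proof.** We first show that

$$\widehat R/L\le\gamma(\widehat V)\le L\widehat R.\tag{14}$$

Fix the observations. Put $\sigma_a^2=\int H_a^2\,\mathrm dN$ and $\sigma=\sup_a\sigma_a$, which we may assume positive. The sums $\sum_i\epsilon_iH_a(T_i,\xi_i)$ form a model satisfying Assumption 1, with bound $\sigma$, weak variance $\sigma^2$ and deterministic brackets $2\widehat V$. Proposition 1, applied to the whole space, gives the right-hand inequality. Integrating Theorem 1(b) gives $\widehat R\le L(\gamma(\widehat V)+\sigma)$.

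If $\sigma_a>0$, choose $k$ with $\frac12<2^k\sigma_a\le1$. Then $\widehat V_k(a,o)\ge1/8$, and the uniform law on $\{o,a\}$ shows that $\sigma_a\le L\gamma(\widehat V)$. This proves (14).

For an index $j$ as in the statement, (4) gives $\gamma(\delta^j)\le\gamma(\widehat V)\le K\gamma(\delta^j)$. Apply Theorem 1(a) to $\delta^j$ and Theorem 1(b) to $K\delta^j$, both at level $u_j$, and sum the probabilities over $j$. □

The intermediate estimate (14), which concerns fixed coefficients, is a form of the theorem of Bednorz and Latała (2014).

### 4.3. Orders of magnitude

Consider Aalen's model $\mathrm d\Lambda_t=Y_ts(t)\,\mathrm dt$ on $[0,1]$, where $Y\le n$ is predictable and otherwise arbitrary. Let $1\le K\le n$. For uniformly bounded deterministic functions $\varphi_a$, with $\varphi_o=0$, take

$$H_a=\varphi_aY^{-1/2}\mathbf 1_{Y\ge n/K}.$$

On the event $\{\inf Y\ge n/K\}$,

$$V_k(a,a')=\int_0^1\frac{Y_t\,g(t)^2}{Y_t+g(t)^2}\,s(t)\,\mathrm dt,\qquad g=2^k(\varphi_a-\varphi_{a'}).$$

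Hence $\delta\le V\le K\delta$ on this event, where $\delta$ is obtained by replacing $Y$ with $n/K$. This holds whatever the family $(\varphi_a)$, and one may take $v=\sup_a\int\varphi_a^2s\,\mathrm dt$.

Now take $s=1$ and the unit ball of regular histograms with $d$ intervals, as in Section 4.3 of Reynaud-Bouret (2006). Then $Z=\chi$, $\mathbb E\chi\le\sqrt d$, $v=1$ and $b=\sqrt{Kd/n}$.

Let $E$ be the event where $\inf Y\ge n/K$ and every interval contains at most $2n/d$ points. By (2), the second condition fails with probability at most $de^{-n/(3d)}$. On $E$ we have $\widehat V\le2K\delta$, so $\delta\le W\le3K\delta$. If $\mathbb P(E)\ge1/2$, Theorem 3(a) gives

$$\mathbb P\Big(E\cap\Big\{\chi>LK\sqrt d+20\sqrt u+2u\sqrt{Kd/n}\Big\}\Big)\le e^{-u}.$$

The coefficient of $\sqrt u$ is a constant, as in the Poisson case, whereas the 2006 inequality gives a coefficient of order $\sqrt d$. For a single Euclidean ball, self-normalized inequalities are also available (see Janz, 2026). The results above need no such structure on the family, and they come with a lower bound.

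## 5. Conclusion

For bounded predictable integrands, stability of the pairwise brackets is enough to take the supremum outside the integral in the variance term. The same brackets determine the order of the supremum from above and from below. The price is a constant factor in front of the mean, which we have not tried to optimize, and a condition or remainder involving the brackets, which cannot simply be dropped. We do not know whether Theorem 2 remains true without the term $D(W',KW)$, that is, under a one-sided comparison of two random families of brackets.
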